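\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Stein Estimation for Light-Tailed Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For noise densities bounded by $Ce^{-c|x|^a}$, $a>1$, unbiased risk estimation is shown to cost $1/(a-1)$ derivatives of the estimator, and in general no fewer. In particular it is possible for every Lipschitz estimator when $a\ge2$, while the critical exponents for soft and hard thresholding are $a=3/2$ and $a=2$.
\end{abstract}

We begin with the identity of Stein (\cite{S}). One observes $X+\theta$, where $\theta\in\R^d$ is unknown and the noise $X$ has a known density $f$, and one estimates $\theta$ by the rule $x+g(x)$. Expanding the square shows that
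\begin{equation}\label{sure}
E|X|^2+|g(x)|^2+2h(x)
\end{equation}
is an unbiased estimate of the risk $E|X+g(X+\theta)|^2$ if and only if
\begin{equation}\label{stein}
E\,h(X+\theta)=E\,X\cdot g(X+\theta)\qquad\text{for all }\theta\in\R^d .
\end{equation}
For standard normal noise Stein's solution is $h=\operatorname{div}g$, so the risk estimate costs one derivative of $g$.

Let $L^p(F)$ be the space of those $h$ with $E|h(X+\theta)|^p<\infty$ for every $\theta$. Averkamp and Houdr\'e (\cite{AH}) introduced the space $U_f$ of all $g\in L^2(F)$ for which \eqref{stein} has a solution $h=K(g)\in L^1(F)$. They proved that $U_f$ contains the Lipschitz functions when $f$ is an infinitely divisible density on $\R$ with finite variance. They also found by hand a solution for soft thresholding under uniform noise, which is not infinitely divisible. This example suggests a question: how much of $U_f$ is guaranteed by the tails of $f$ alone?

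For $a>1$ let $\F_a$ be the class of densities with $f(x)\le Ce^{-c|x|^a}$ for some $C,c>0$, and put
\[
\gamma=\frac1{a-1},\qquad \rho=1+\gamma=\frac a{a-1}.
\]
No smoothness, symmetry or independence of coordinates is assumed. We show that $\gamma$ derivatives of $g$ suffice for every $f\in\F_a$ (Theorem~\ref{exist}), and that fewer do not (Theorem~\ref{sharp}). For the soft and hard thresholding rules on $\R$,
\[
T^S_\lambda(x)=(|x|-\lambda)_+\operatorname{sgn}x,\qquad T^H_\lambda(x)=x\mathbf 1_{\{|x|>\lambda\}},\qquad\lambda>0,
\]
we determine exactly which moments of a risk estimate can be guaranteed (Theorems~\ref{thresh} and~\ref{sharp}). The table lists the exact range of $a$ for which an unbiased risk estimate exists under \emph{every} $f\in\F_a$.
\begin{center}
\begin{tabular}{lcc}
 & integrable & with finite variance\\ \hline
all Lipschitz rules & $a\ge2$ & $a\ge2$\\
soft thresholding & $a>3/2$ & $a>5/3$\\
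hard thresholding & $a>2$ & $a>3$
\end{tabular}
\end{center}

The only infinitely divisible laws in $\F_a$ are normal (\cite[\S26]{Sa}), so the theorem of \cite{AH} covers no other member of these classes. Formally, $K$ is a Fourier multiplier given by the logarithmic derivative of the characteristic function (\cite{AH}; see also \cite{RS}, \cite{To}). But that function may vanish, and even if it does not, the formula alone does not show that $K(g)$ is a function. Fathi, Goldstein, Reinert and Saumard (\cite{FGRS}) treat wide classes of noise by keeping the Gaussian formula and bounding its bias. Here the bias is zero.

We argue by duality, as in the Malgrange--H\"ormander theory of linear equations. Theorem~\ref{apriori} plays the part of H\"ormander's inequality, which bounds $P'(D)\nu$ by $P(D)\nu$ for a polynomial $P$ (\cite{H}). Write $\hat u(z)=\int e^{iz\cdot x}u(x)\,dx$. Fix $f\in\F_a$, let $\varphi=\hat f$, and let $W(x)=e^{\eps|x|^a}$ with $0<\eps<c$. For real $\nu\in C_c^\infty(\R^d)$ put
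\[
u=\nu*f,\qquad v=\nu*(xf),\qquad U=\hat u=\hat\nu\varphi,\qquad V=\hat v=-i\hat\nu\,\nabla\varphi,
\]
\[
\|u\|_*=\int|u|W^{1/2},\qquad U^*(t)=\max\{|U(z)|:z\in\C^d,\ |z-t|\le6\},\quad t\in\R^d.
\]
Constants never depend on $\nu$. The functions $\varphi,U,V$ are entire, and since $a$ and $\rho$ are conjugate exponents,
\begin{equation}\label{growth}
|\varphi(z)|\le Ce^{C|z|^\rho},\qquad |U(z)|\le\|u\|_*\,e^{C|\operatorname{Im}z|^\rho}.
\end{equation}
By subharmonicity $U^*(t)^p\le C\int_{|z|\le7}|U(t+z)|^p\,dz$. The inequalities of Hausdorff--Young and H\"older therefore give
\begin{equation}\label{HY}
\|U^*\|_p+\|u\|_*\le C\|uW\|_q,\qquad 2\le p<\infty,\quad q\ge p/(p-1).
\end{equation}

We also use Landau's lemma (\cite[\S3.9, Lemma $\alpha$]{Tit}). Let $\Phi$ be holomorphic on $|\zeta-\zeta_0|\le r$, with $|\Phi|<e^B|\Phi(\zeta_0)|$ there and $B>1$. Let $\zeta_k$ be its zeros in $|\zeta-\zeta_0|\le r/2$, listed with multiplicity. Then
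\[
\Big|\frac{\Phi'(\zeta)}{\Phi(\zeta)}-\sum_k\frac1{\zeta-\zeta_k}\Big|\le\frac{CB}r\qquad\text{for }|\zeta-\zeta_0|\le r/4,
\]
with $C$ absolute. By Jensen's formula there are at most $B/\log2$ such zeros.

Thus $\nabla\varphi/\varphi$ can be large only because of zeros of $\varphi$. These are also zeros of $U$, and where there are many of them $U$ is very small.

\begin{theorem}\label{apriori}
Let $f\in\F_a$ and $N>0$. For all $t\in\R^d$, with $R=2+|t|$,
\[
|V(t)|\le CR^\gamma U^*(t)+CR^{-N}\|u\|_* .
\]
\end{theorem}

\begin{proof}
On the ball $|z|\le3R$ of $\C^d$, the subharmonic function $\log|\varphi|$ is at most $CR^\rho$, and its mean is at least $\log|\varphi(0)|=0$. So every sub-ball of radius $R/(2d)$ contains a point where $\log|\varphi|\ge-CR^\rho$. Hence, if $e_1,\dots,e_d$ is the standard basis, there are $\xi_j\in\C^d$ with
\[
|\xi_j-e_j|\le1/(2d),\qquad \log|\varphi(t+R\xi_j)|\ge-CR^\rho .
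\]
The matrix with rows $\xi_j$ has an inverse of norm at most $2$. It is thus enough to bound $\xi\cdot V(t)$ for each $\xi=\xi_j$.

Let $\Phi(\zeta)=\varphi(t+\zeta\xi)$, $G(\zeta)=U(t+\zeta\xi)$ and $G^*=\max_{|\zeta|\le4}|G(\zeta)|\le U^*(t)$. Apply Landau's lemma with $\zeta_0=R$, $r=8R$ and $B=CR^\rho$. It involves at most $CR^\rho$ zeros $\zeta_k$, all with $|\zeta_k|\le5R$, and $G$ vanishes at them with at least the same multiplicities. At $\zeta=0$ the entire function $G(\zeta)/(\zeta-\zeta_k)$ has modulus at most $G^*/\max(2,|\zeta_k|)$; for $|\zeta_k|\le2$ this is the maximum principle on $|\zeta|\le4$. Since $i\xi\cdot V(t+\zeta\xi)=G\Phi'/\Phi$, we get
\begin{equation}\label{line}
|\xi\cdot V(t)|\le G^*\Big(CR^\gamma+\sum_k\frac1{\max(2,|\zeta_k|)}\Big).
\end{equation}

Let $n(s)$ be the number of $\zeta_k$ with $|\zeta_k|\le s$. If $s\ge1$ and $|\zeta|\le4$, these zeros are within $5s$ of $\zeta$. Jensen's formula on the circle of radius $5es$ about $\zeta$, together with \eqref{growth} and the fact that $t$ is real, gives
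\begin{equation}\label{jensen}
G^*\le\|u\|_*\exp\big(C_1s^\rho-n(s)\big),\qquad s\ge1.
\end{equation}
Suppose that $n(s)>C_1s^\rho+(N+\rho)\log R$ for some $s\ge1$. The bracket in \eqref{line} is always at most $CR^\rho$, so in this case $|\xi\cdot V(t)|\le CR^{-N}\|u\|_*$. Otherwise the sum in \eqref{line} is at most
\[
C\sum_{j\ge0,\ 2^j\le10R}2^{-j}\big(2^{j\rho}+\log R\big)\le CR^\gamma.\qedhere
\]
\end{proof}

Let $H^s$ denote the $L^2$ Sobolev space of order $s$, and let $\omega(x)=\prod_{j=1}^d\cosh x_j$.

\begin{theorem}\label{exist}
Let $f\in\F_a$ be a density on $\R^d$. There is a linear map $K$, defined on all $g:\R^d\to\R^d$ with $g/\omega\in H^{1/(a-1)}$, such that $h=K(g)$ belongs to $L^2(F)$ and solves \eqref{stein}. In particular, if $f(x)\le Ce^{-c|x|^2}$, every Lipschitz estimator has an unbiased risk estimate with finite variance at every $\theta$.
\end{theorem}

\begin{proof}
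Let $g_0=g/\omega$. Parseval's formula, Theorem~\ref{apriori} with $N=d$, and \eqref{HY} give
\begin{equation}\label{dual}
\Big|\int g_0\cdot v\Big|\le A\,\|uW\|_q\qquad\text{for all }\nu,
\end{equation}
with $q=2$ and $A=C\|g_0\|_{H^\gamma}$. For later use we carry out the rest of the argument for any conjugate exponents $1<p,q<\infty$.

By \eqref{dual}, $uW\mapsto\int g_0\cdot v$ is a well defined bounded functional on a subspace of $L^q$. The Hahn--Banach theorem provides $h_0$ with $\|h_0/W\|_p\le A$ and $\int h_0u=\int g_0\cdot v$ for all $\nu$. By Fubini's theorem,
\[
\int\nu(\theta)\big(Eh_0(X+\theta)-E\,X\cdot g_0(X+\theta)\big)\,d\theta=0 .
\]
Both expectations are continuous in $\theta$. This is clear when $h_0$ and $g_0$ are truncated to a ball, and the truncations converge locally uniformly in $\theta$ because $\eps<c$. So $h_0$ solves \eqref{stein} for $g_0$. When $p=2$ we take $h_0/W$ in the closure of the subspace, which makes $h_0$ linear in $g_0$.

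It remains to pass from $g_0$ to $g$. For $y\in\{-1,1\}^d$, the density $f_y$ proportional to $e^{y\cdot x}f(x)$ is in $\F_a$, with $c/2$ in place of $c$. Take $\eps<c/(2p)$, and let $h_y$ be the solution just obtained for $f_y$ and $g_0$. Multiplying its equation by $e^{y\cdot\theta}$ shows that $e^{y\cdot x}h_y$ solves \eqref{stein} for $f$ and $e^{y\cdot x}g_0$. Since $\omega=2^{-d}\sum_ye^{y\cdot x}$, the function $h=2^{-d}\sum_ye^{y\cdot x}h_y$ solves \eqref{stein} for $f$ and $g$. It lies in $L^p(F)$ because $(\omega W)^pf(\cdot-\theta)$ is bounded for each $\theta$.

Finally, if $g$ is Lipschitz, then $g/\omega\in H^1$ and $|g|^2\in L^2(F)$. For $a=2$ the estimate \eqref{sure} therefore exists and is in $L^2(F)$.
\end{proof}

Thresholding rules are singular at only two points, and more can be said about them. In the next three theorems $d=1$. For a thresholding rule $g(x)=T_\lambda(x)-x$ is bounded, so the estimate \eqref{sure} is in $L^p(F)$ if and only if $h$ is.

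\begin{theorem}\label{thresh}
Let $f\in\F_a$ and $1\le p<\infty$. Let $m=1$ for hard and $m=2$ for soft thresholding. The rule has an unbiased risk estimate in $L^p(F)$ provided that
\begin{equation}\label{cond}
\gamma<m-1+1/p,
\end{equation}
that is, $a>p+1$ for $T^H_\lambda$ and $a>(2p+1)/(p+1)$ for $T^S_\lambda$.
\end{theorem}

\begin{proof}
Since \eqref{cond} is strict we may assume $p>1$. With $q=p/(p-1)$ the condition reads $\gamma+1/q<m$. By the previous proof it suffices to establish \eqref{dual} for $g_0=g/\omega$ and every $f\in\F_a$. The function $g_0$ is in $L^1\cap L^2$, its $m$-th derivative is a finite measure $\mu$, and
\begin{equation}\label{pars}
2\pi\int g_0v=\int\hat g_0(-t)V(t)\,dt,\qquad \hat g_0(-t)=(it)^{-m}\hat\mu(-t).
\end{equation}
For $p\ge2$, \eqref{dual} follows from Theorem~\ref{apriori}, \eqref{HY} and H\"older's inequality, since $(2+|t|)^{\gamma-m}\in L^q$. If $\gamma<1/2$ this covers $p=2$, and hence all smaller $p$. So let $p<2$ and $\gamma\ge1/2$.

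Put $\chi(r)=\min(1,(2-r)_+)$ and $\eta(r)=\chi(r)-\chi(2r)$ for $r\ge0$. Then $\eta$ is supported in $[1/2,2]$, and $\chi(r)+\sum_{s=2,4,8,\dots}\eta(r/s)=1$. Insert this partition, with $r=|t|$, in \eqref{pars}. The term with $\chi(|t|)$ is at most $C\|uW\|_q$, by Theorem~\ref{apriori} and \eqref{HY}. Consider the term with $\eta(|t|/R)$, where $R\ge2$ is a power of $2$.

Let $z_k$ be the zeros of $\varphi$ in $|z|\le8R$; there are at most $CR^\rho$ of them. For $|t|\le2R$ write
\[
\frac{\varphi'}{\varphi}=\ell_0+\ell_1+\sum_{s=2,4,\dots,16R}\ell_s,
\]
where
\[
\ell_1(t)=\sum_k\frac{\chi(|t-z_k|)}{t-z_k},\qquad
\ell_s(t)=\sum_k\frac{\eta(|t-z_k|/s)}{t-z_k}.
\]
Landau's lemma with $\zeta_0=0$, $r=16R$, and Cauchy's estimate give $|\ell_0|+R|\ell_0'|\le CR^\gamma$.

Let $n(t,s)$ count the $z_k$ within distance $s$ of $t$, and for $s=1,2,4,\dots$ let
\[
\Omega_s=\{t\in\R:n(t,4s)\le C_2s^\rho\log R\},\qquad c_s(t)=\big(1-\operatorname{dist}(t,\Omega_s)/s\big)_+ .
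\]
As in \eqref{jensen}, if $C_2$ is large then $U^*(t)\le R^{-\rho-1}\|u\|_*$ for $t\notin\Omega_s$. We split $iV=U\varphi'/\varphi$ into
\[
U\Big(\ell_1+\sum_{s\ge2}(1-c_s)\ell_s\Big)\qquad\text{and}\qquad U\Big(\ell_0+\sum_{s\ge2}c_s\ell_s\Big).
\]

As in \eqref{line}, $|U\ell_1|\le n(t,2)U^*$. If $t$ lies in every $\Omega_s$, the first part is therefore at most $CU^*(t)\log R$. Otherwise it is at most $CR^\rho U^*(t)\le CR^{-1}\|u\|_*$. By the Cauchy--Schwarz inequality and \eqref{HY}, it contributes at most $CR^{1/2-m}(\log R)\|uW\|_q$ to \eqref{pars}.

For the second part, note that $n(t,3s)\le C_2s^\rho\log R$ wherever $c_s(t)>0$. Hence the Lipschitz function $H(t)=\eta(|t|/R)\,t^{-m}c_s(t)\ell_s(t)$ satisfies
\[
|H|+s|H'|\le CR^{-m}s^\gamma\log R\quad\text{a.e.}
\]
The same holds, with $s=R$, if $c_s\ell_s$ is replaced by $\ell_0$. H\"older's inequality with the weight $1+s|x|$, followed by Plancherel's theorem, gives
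\begin{align*}
\|\hat H\|_p&\le Cs^{1/2-1/p}\big(\|H\|_2+s\|H'\|_2\big)\\
&\le CR^{1/2-m}s^{\gamma+1/2-1/p}\log R\le CR^{\gamma+1/q-m}\log R.
\end{align*}
The last step uses $\gamma\ge1/2$ and $s\le16R$. Moreover
\[
\Big|\int\hat\mu(-t)H(t)U(t)\,dt\Big|=\Big|\iint\hat H(x-y)u(x)\,dx\,\mu(dy)\Big|\le\|\mu\|\,\|\hat H\|_p\|u\|_q .
\]
There are $O(\log R)$ values of $s$, so the second part contributes at most $CR^{\gamma+1/q-m}(\log R)^2\|uW\|_q$. Both contributions are summable over $R=2,4,8,\dots$, which proves \eqref{dual}.
\end{proof}

We turn to the converse. A function in $L^1(F)$ may grow almost as fast as $1/f$, and every complex zero of $\hat f$ yields an unbiased estimator of $0$. So it is not enough to show that the formal Fourier solution is singular. Instead we continue \eqref{stein} to imaginary $\theta$, and we build a density whose imaginary translates have sharp peaks.

\begin{theorem}\label{constr}
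For every $a>1$ there are an even, positive density $f\in\F_a$ which extends to an entire function, numbers $R_k$ with $R_{k+1}/R_k\to\infty$, and functions $u_k,v_k\in L^1\cap L^2$ with the following properties.
\begin{enumerate}
\item If $g$ is bounded and $h\in L^1(F)$ solves \eqref{stein}, then $\int hu_k=\int gv_k$.
\item There is $x_0$ such that, for every $N$,
\[
|u_k(x)-b(R_kx)w(x)|\le C_NR_k^{-N}\big(f(x-x_0)+f(x+x_0)\big).
\]
Here $b(x)=\int\beta(s)e^{-isx}ds$ for a probability density $\beta\in C_c^\infty(0,\infty)$, and $w$ is a Schwartz function with $0<w\le Cf$.
\item $\hat v_k(t)=-i\hat u_k'(t)+iR_k^\gamma\Lambda(t/R_k)\hat u_k(t)$ on $\R$, where $\Lambda$ is bounded, positive and continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
We ignore the normalization of $f$, which only multiplies $u_k$, $v_k$ and $w$ by a constant. We shall construct an entire $f$ such that, for every $r$, there are $C_r$ and $y_r$ with
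\begin{equation}\label{dom}
|f(x+z)|\le C_r\big(f(x-y_r)+f(x+y_r)\big),\qquad x\in\R,\ z\in\C,\ |z|\le r.
\end{equation}
The two sides of \eqref{stein}, written as $\int h(x)f(x-\theta)\,dx$ and $\int g(x)(x-\theta)f(x-\theta)\,dx$, are then entire in $\theta$, so they agree on $\C$. Thus property 1 holds for
\[
u_k(x)=\int f(x+i\sigma)\,\nu_k(d\sigma),\qquad v_k(x)=\int(x+i\sigma)f(x+i\sigma)\,\nu_k(d\sigma),
\]
where $\nu_k$ is any finite positive measure with compact support. Let $L_k(z)=\int e^{\sigma z}\nu_k(d\sigma)$. A shift of contour gives $\hat u_k=L_k\hat f$ and $\hat v_k=-iL_k\hat f'$. So property 3 holds as soon as
\begin{equation}\label{logder}
L_k'(t)/L_k(t)=R_k^\gamma\Lambda(t/R_k).
\end{equation}

\medskip\noindent\emph{The case $a\le2$.} Let $\phi(z)=e^{-z^2}$ if $a=2$, and let
\[
\phi(z)=\prod_{j\ge1}\frac{2+\cos(zj^{-1/a})}3\qquad\text{if }a<2.
\]
Then $\phi$ is even and entire, and for some $A>0$
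\begin{equation}\label{phi}
0<\phi(x)\le Ce^{-c|x|^a},\qquad|\phi(x+i\sigma)|\le\phi(x)e^{A|\sigma|^a},\qquad|(\log\phi)''(x)|\le C.
\end{equation}
For $a<2$, the first bound comes from the factors with $j\ge|x|^a$, and the third from $\sum j^{-2/a}<\infty$. The second follows by applying to each factor the inequality $|2+\cos(x+i\sigma)|\le(2+\cos x)e^{C\min(\sigma^2,|\sigma|)}$.

Take $\beta$ supported in $[1,2]$, so that $|b(x+i\sigma)|\le\max(e^\sigma,e^{2\sigma})$. For a sequence with $\tau_k\ge k\tau_{k-1}$ put $R_k=32A\tau_k^{a-1}$, $n_k=R_k\tau_k$, and
\[
f_k(z)=e^{n_k/4}\,b\big(R_k(z-i\tau_k)\big)\,\phi(z-i\tau_k),\qquad f(z)=\phi(z)+\sum_{k\ge1}\big(f_k(z)+f_k(-z)\big).
\]
For real $x$ we have $f_k(-x)=\overline{f_k(x)}$. Since $A(2\tau_k)^a\le n_k/8$,
\begin{equation}\label{fk}
|f_k(x+i\sigma)|\le e^{-n_k/8}\phi(x)\qquad\text{for }-\tau_k\le\sigma\le\tau_k/2 .
\end{equation}
So $f$ is entire, and it is bounded by a multiple of $\phi(x)$ in every horizontal strip. If $\tau_1$ is large, then $\phi/2\le f\le2\phi$ on $\R$. By \eqref{phi} the function $s\mapsto\log\phi(x+s)+Cs^2$ is convex, so $\phi(x+s)\le C_r\max_\pm\phi(x\pm r)$ for $|s|\le r$. This proves \eqref{dom}.

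The sum of $\phi$ and the terms of index less than $k$ is bounded at $x+i\sigma$ by $C_k\phi(x)e^{2A|\sigma|^a}$, where $C_k$ depends only on $\tau_1,\dots,\tau_{k-1}$. Choose $\tau_k$ inductively so that this bound is at most $e^{n_k/8}\phi(x)$ at $\sigma=\tau_k$. On the line $\operatorname{Im}z=\tau_k$, the term $f_k(-z)$ and all later terms obey \eqref{fk}. With $\nu_k=e^{-n_k/4}\delta_{\tau_k}$ we obtain
\[
u_k(x)=e^{-n_k/4}f(x+i\tau_k)=b(R_kx)\phi(x)+O\big(e^{-n_k/8}\phi(x)\big).
\]
This is property 2 with $w=\phi$, which is a Schwartz function by \eqref{phi} and Cauchy's estimates. Finally $L_k'/L_k=\tau_k$, so \eqref{logder} holds with $\Lambda=(32A)^{-\gamma}$.

\medskip\noindent\emph{The case $a>2$.} Here we average over many imaginary translates, and work with Fourier transforms. Now $1<\rho<2$. Write $z=t+iy$, $\kappa=2-\rho$ and $D(z)=t^2(1+|z|)^{-\kappa}$. Let $Y_j$ be independent and uniform on $[-1,1]$. Series in the $Y_j$ are a classical means of prescribing Fourier decay (\cite{I}), and we use two of them.

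\smallskip\noindent\emph{Step 1: a reference density.} Let $f_0$ be the density of $\sum_jj^{-1/\rho}Y_j$. It is even, log-concave and positive. Let $\varphi_0=\hat f_0$ and $M(y)=\varphi_0(iy)$. Since $\log(\sinh s/s)\asymp\min(s^2,|s|)$, we have $\log M(y)\asymp|y|^\rho$ for $|y|\ge1$. Chernoff's bound and monotonicity then give $f_0\in\F_a$. For some $c_0>0$,
\begin{equation}\label{phi0}
|\varphi_0(z)|\le M(y)e^{-2c_0D(z)},\qquad|\varphi_0(z/2)|\le CM(y)e^{-3c_0|z|^\rho}.
\end{equation}
Indeed, $\varphi_0(z)/M(y)$ is a product of characteristic functions of exponentially tilted copies of the $Y_j$, evaluated at $tj^{-1/\rho}$. For $j\ge|z|^\rho$ the tilted variance is bounded below, so the $j$-th factor has modulus at most $\exp(-ct^2j^{-2/\rho})$. This gives the first bound. The second follows, after decreasing $c_0$, from $M(y/2)\le M(y)^{1/2}$ and $|y|^\rho+D(z)\ge c|z|^\rho-C$. In particular $f_0$ is a Schwartz function. Treating the cases $|y|\ge r|t|$ and $|y|<r|t|$ separately, we also see that
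\begin{equation}\label{D}
e^{-c_0D(z)}\le C_re^{|y|-r|t|}\qquad\text{for every }r>0.
\end{equation}

Let $x_1=(8\sum_jj^{-2/\rho})^{1/2}$. Suppose that $\Psi$ is entire and $|\Psi(z)|\le M(y)e^{l|y|-(r+1)|t|}$, where $l\in\R$ and $r\ge0$. We claim that its inverse Fourier transform satisfies
\begin{equation}\label{inv}
|\check\Psi(x+i\sigma)|\le Cf_0\big((|x|-l-x_1)_+\big),\qquad|\sigma|\le r.
\end{equation}
Shifting the contour bounds the left side by $M(y)e^{-yx'}$ for every $y\ge0$, where $x'=|x|-l$. If $x'\le x_1$, take $y=0$. Otherwise choose $y$ so that the density $e^{ys}f_0(s)/M(y)$ has mean $x'-x_1/2$. Its variance is at most $x_1^2/8$, so it gives mass at least $1/2$ to $[x'-x_1,x']$. Hence $M(y)\le2x_1e^{yx'}f_0(x'-x_1)$, which proves \eqref{inv}.

\smallskip\noindent\emph{Step 2: the averaging measure.} Let $\alpha_j$ be proportional to $j^{-1/\kappa}$, with sum $1$, and put
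\[
\psi(\zeta)=e^{-3}E\exp\Big(\zeta\big(1+\textstyle\sum_j\alpha_jY_j\big)\Big)=e^{\zeta-3}\displaystyle\prod_j\frac{\sinh\alpha_j\zeta}{\alpha_j\zeta}.
\]
We have $|\sinh\zeta/\zeta|\le e^{|\operatorname{Re}\zeta|}\min(1,1/|\zeta|)$. Counting the $j$ with $\alpha_j|\zeta|\ge e$, we find $c_1\in(0,1)$ such that
\[
\log|\psi(\zeta)|\le2(\operatorname{Re}\zeta)_+-2-c_1|\zeta|^\kappa.
\]
Let $\eps\in(0,c_0c_1]$ be a small constant, to be fixed in Step 3. For a large integer $n$ define $R$ by $n=\eps R^\rho$, and let $L(z)=\psi(z/R)^n$. This is the Laplace transform of a finite positive measure with compact support. It satisfies \eqref{logder} with $\Lambda=\eps\psi'/\psi$, which takes its values in $(0,2\eps]$. By the arithmetic-geometric mean inequality,
\[
2|t|/R\le c_1(1+|z|/R)^\kappa+c_1^{-1}R^{-\rho}D(z).
\]
Consequently
\begin{equation}\label{L}
|L(z)|\le e^{-n+c_0D(z)},\qquad\text{and also}\qquad|L(z)|\le e^{2nt_+/R}.
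\end{equation}

\smallskip\noindent\emph{Step 3: one peak.} Choose $t_0>0$ with $\psi(t_0)=e^3$. Choose $\delta\in(0,t_0/4)$ such that $e^2\le|\psi(\zeta)|\le e^4$ for $|\zeta-t_0|\le4\delta$. Take $\beta$ supported in $[t_0-\delta,t_0+\delta]$, and $w(x)=2f_0(2x)$. The Fourier transform of $b(Rx)w(x)$ is
\[
P(z)=\int\beta(s)\,\varphi_0\big((z-Rs)/2\big)\,ds.
\]
Let $Q$ be the Taylor polynomial of degree $5n$ of $\psi^{-n}$ at $t_0$. Its $j$-th coefficient is real, with modulus at most $e^{-2n}(4\delta)^{-j}$. Put
\[
\Phi(z)=Q(z/R)P(z),\qquad J=\max\big(1,|z/R-t_0|/(2\delta)\big).
\]
We claim that, if $\eps$ is small enough,
\begin{equation}\label{block}
|\Phi(z)|+|L(z)\Phi(z)-P(z)|+|L(-z)\Phi(z)|\le CM(y)e^{-nJ}.
\end{equation}
If $J=1$, then $|P(z)|\le CM(y)$, $|Q(z/R)|\le2e^{-2n}$, $|L(-z)|\le1$, and
\[
|L(z)Q(z/R)-1|\le e^{4n}e^{-2n}2^{-5n}\le e^{-n}.
\]
If $J>1$, then $|Q(z/R)|\le2J^{5n}$ and $|L(\pm z)|\le e^{CnJ}$, with $C$ independent of $\eps$. Also $|z-Rs|\ge\delta RJ$ on the support of $\beta$, so \eqref{phi0} gives
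\[
|P(z)|\le CM(y)\exp(-3c_0\delta^\rho nJ/\eps).
\]
This proves \eqref{block} for small $\eps$, which we now fix. Since $|z|\le CRJ$ and $n/R\to\infty$, for any given $r$ the right side of \eqref{block} is at most $e^{-n/2}M(y)e^{-r|z|}$ once $n$ is large.

\smallskip\noindent\emph{Step 4: summing the peaks.} We choose $n_1,n_2,\dots$ inductively, and write $R_k,L_k,P_k,\Phi_k$ for the corresponding objects. Let
\[
S_k(z)=\varphi_0(z)+\sum_{1\le j\le k}\big(\Phi_j(z)+\Phi_j(-z)\big),\qquad r_k=x_1+k+\sum_{j<k}2n_j/R_j .
\]
Take $n_k$ so large that $R_k\ge kR_{k-1}$ (for $k\ge2$) and
\begin{itemize}
\item[(i)] the left side of \eqref{block} is at most $e^{-n_k/2}M(y)e^{-r_k|z|}$;
\item[(ii)] $|S_{k-1}(z)|\le e^{n_k/2}M(y)e^{-2c_0D(z)}$.
\end{itemize}
Condition (ii) can be met because $D(z)\le|z|^\rho$ and, by \eqref{phi0}, $|\Phi_j(z)|\le C_jM(y)e^{-2c_0|z|^\rho}$.

Let $f$ be the inverse Fourier transform of $S_\infty=\lim S_k$. It is real and even. By (i) and \eqref{inv} with $l=-x_1$, we have $|f-f_0|\le C\sum_ke^{-n_k/2}f_0\le f_0/2$ on $\R$, if $n_1$ is large. By (i), (ii) and \eqref{D}, $|S_\infty(z)|\le C_rM(y)e^{|y|-r|t|}$ for every $r$. So $f$ is entire, and \eqref{inv} with $l=1$ gives \eqref{dom}. Finally
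\[
|L_k(z)S_\infty(z)-P_k(z)|\le Ce^{-n_k/2}M(y)e^{|y|-|t|}.
\]
For the part $L_kS_{k-1}$ this follows from (ii), the first bound in \eqref{L}, and \eqref{D}. For the two terms of index $k$ it follows from (i). For the later terms it follows from (i), the second bound in \eqref{L}, and the definition of $r_j$. Now \eqref{inv} yields property 2, with $x_0=1+x_1$.
\end{proof}

\begin{theorem}\label{sharp}
Let $a>1$, and let $f\in\F_a$ be the density of Theorem~\ref{constr}.
\begin{enumerate}
\item Let $1\le p<\infty$ and $\lambda>0$. If \eqref{cond} fails, then the thresholding rule has no unbiased risk estimate in $L^p(F)$. In particular $T^S_\lambda$ has no unbiased risk estimate at all when $a\le3/2$.
\item There is a bounded $g\notin U_f$ such that $g/\omega\in H^s$ for every $s<1/(a-1)$. If $a<2$, this $g$ is Lipschitz.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $I\subset(0,\infty)$ be a compact interval containing the support of $\beta$ in its interior. Call a sequence of functions negligible if their $L^2$ and $L^\infty$ norms are $O(R_k^{-N})$ for every $N$. The Fourier transform of $b(R_kx)w(x)$ is $P_k(t)=\int\beta(s)\hat w(t-R_ks)\,ds$. We have $P_k'=O(1/R_k)$ and, uniformly in $s$,
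\[
R_kP_k(R_ks)=\int\beta(s-t/R_k)\hat w(t)\,dt\longrightarrow2\pi w(0)\beta(s).
\]
Outside $R_kI$ both $P_k$ and $P_k'$ are negligible. By property 2, $\hat u_k-P_k$ and its derivative are negligible on $\R$. Property 3 now shows that $\hat v_k$ is negligible outside $R_kI$, and that
\begin{equation}\label{vk}
\hat v_k(R_ks)=iR_k^{\gamma-1}\big(\beta_1(s)+o(1)\big)\quad\text{uniformly on }I,
\end{equation}
where $\beta_1=2\pi w(0)\Lambda\beta$ is nonnegative and not identically zero.

1. Suppose that $h\in L^p(F)$ solves \eqref{stein} for $g(x)=T_\lambda(x)-x$. Then $h_1=h(\cdot+\lambda)-h(\cdot+4\lambda)\in L^p(F)$ solves it for $g_1=g(\cdot+\lambda)-g(\cdot+4\lambda)$. The function $g_1$ is piecewise linear with compact support. It has jumps (if $m=1$) or corners (if $m=2$) at $0,-2\lambda,-3\lambda,-5\lambda$. So, as $t\to\infty$,
\[
\hat g_1(-t)=t^{-m}\Big(\sum_{j\in\{0,2,3,5\}}A_je^{ij\lambda t}+o(1)\Big),\qquad A_0\ne0 .
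\]
Parseval's formula, \eqref{vk} and the Riemann--Lebesgue lemma give
\[
\int g_1v_k=R_k^{\gamma-m}\Big(\frac{iA_0}{2\pi}\int_I s^{-m}\beta_1(s)\,ds+o(1)\Big).
\]
On the other hand $h_1w\in L^1\cap L^p$, and $b$ is a Schwartz function. By property 2 and H\"older's inequality, for every $\delta>0$,
\[
\Big|\int h_1u_k\Big|\le CR_k^{1/p-1}\|h_1w\|_{L^p(-\delta,\delta)}+C_\delta R_k^{-2}.
\]
Thus $\int h_1u_k=o(R_k^{1/p-1})$. Property 1 forces $\gamma-m<1/p-1$, which is \eqref{cond}.

2. Choose $s_0$ with $\beta_1(s_0)>0$, and let
\[
g(x)=\sum_{k\ge1}kR_k^{-\gamma}\cos(s_0R_kx).
\]
Since $\sum_kkR_k^{s-\gamma}<\infty$ for every $s<\gamma$, the function $g$ is bounded and $g/\omega\in H^s$ for these $s$. It is Lipschitz if $\gamma>1$. For large $k$, the only frequency of $g$ in $R_kI$ is $s_0R_k$. So \eqref{vk} gives, for every real $\theta$,
\[
\Big|\int g(x+\theta)v_k(x)\,dx\Big|\sim\frac{k\,\beta_1(s_0)}{2R_k}.
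\]
Suppose that $h\in L^1(F)$ solves \eqref{stein}. It is locally integrable, so it has a Lebesgue point $\theta$. At such a point property 2 gives $\int h(x+\theta)u_k(x)\,dx=O(1/R_k)$. This contradicts property 1 for the pair $g(\cdot+\theta)$, $h(\cdot+\theta)$.
\end{proof}

\noindent\textbf{Examples.}
1. The class $\F_2$ contains the finite mixtures of nondegenerate normal laws, the strongly log-concave densities and the uniform laws on convex bodies. Under any such noise, Theorem~\ref{exist} gives an unbiased risk estimate of finite variance for every proximal map. This includes the lasso fit, projections onto convex sets, and soft thresholding in any orthonormal basis.

\medskip\noindent
2. Let $x+g(x)$ be the best subset regression fit of a given size, with ties broken in a fixed order. Then $|g(x)|\le|x|$. On each line parallel to an axis, $g$ is piecewise affine, with bounded slopes and a bounded number of pieces. So $g_0=g/\omega$ is bounded, integrable and of bounded variation. Hence $\|g_0(\cdot+y)-g_0\|_2^2\le C|y|$, and $g_0\in H^s$ for all $s<1/2$. By Theorem~\ref{exist}, best subset selection has an unbiased risk estimate of finite variance whenever $a>3$, for instance for independent errors with density proportional to $e^{-x^4}$.

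Under normal noise, jumps add extra terms to Stein's formula (\cite{Tib}, \cite{MH}), and even $T^H_\lambda$ has no unbiased risk estimate. Indeed, for unit variance, uniqueness of the Laplace transform would force $h(x)\,dx$ to equal the measure $g'$, which has atoms.

\medskip\noindent
3. Let $X$ be uniform on $(-1,1)$ and $g(x)=\sin\pi x$. Then \eqref{stein} reads $\frac12\int_{\theta-1}^{\theta+1}h=\pi^{-1}\cos\pi\theta$, so $h(x+2)-h(x)=2\sin\pi x$ a.e. No solution has period $2$, although $g$ has, and the variance of $h(X+2j)$ is unbounded in $j$. Thus the operator of Theorem~\ref{exist}, unlike that of \cite{AH}, cannot in general commute with translations. Nor can its variance in general be bounded uniformly in $\theta$.

\begin{remark}
The order $1/(a-1)$ is optimal in every dimension. Take independent coordinates with the density of Theorem~\ref{constr}, and the vector field $(g(x_1),0,\dots,0)$ with $g$ as in part 2 of Theorem~\ref{sharp}. A solution $h$ of \eqref{stein} would give the univariate solution $x\mapsto Eh(x,X_2,\dots,X_d)$. Optimality refers to the class $\F_a$ as a whole. An individual density can do better than its tails guarantee, as the Laplace example of \cite{AH} shows.
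\end{remark}

\begin{remark}
The motivation of \cite{AH} was to carry the SureShrink method of Donoho and Johnstone (\cite{DJ}) beyond normal noise. Suppose that $d$ coefficients carry independent errors with a common density in $\F_a$, $a>5/3$, and that their means lie in a fixed bounded interval. In the proof of Theorem~\ref{exist}, $Eh(X+\theta)^2$ is locally bounded in $\theta$. Summing the univariate estimates therefore gives an unbiased estimate of the total risk of soft thresholding, with standard deviation $O(\sqrt d)$. The same is true for hard thresholding if $a>3$. The estimate is defined by a Hilbert space projection, and we have not addressed its efficient computation. In the other direction, Theorem~\ref{sharp} shows that a symmetric, positive, analytic density with all exponential moments may admit no unbiased risk estimate for soft thresholding.
\end{remark}

\end{document}
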